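# How Far Back Must a Traveler Look? Deterministic Algorithms with Bounded Look-Back for the Bahncard Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent learning-augmented algorithms for the Bahncard problem guard against bad predictions by examining the demand of the last validity period. We ask how many periods of demand a deterministic algorithm must see, if it knows whether it holds a card but has no record of its earlier purchases. With unrestricted memory, the optimal competitive ratio is $2-\beta$, where $\beta\in[0,1)$ is the discount factor. We first determine the exact optimal ratio with one period, which always exceeds $2-\beta$. We then show that, as $\beta+\varepsilon\to0$, the ratio $2-\beta+\varepsilon$ takes $(2+o(1))\log_2\frac1{\beta+\varepsilon}$ periods for algorithms that may use the date. Without the date, $2\lceil\frac1{\beta+\varepsilon}\rceil$ periods suffice. In particular, finitely many periods give the optimal ratio if and only if $\beta>0$. Our lower bounds also apply to the robustness of algorithms that receive predictions.

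## 1. INTRODUCTION

In the Bahncard problem [2], a traveler may pay for a card that multiplies ticket prices by $\beta$ for a fixed period. She must decide when to buy without knowing her future trips. Unlike skis, a card expires, so the decision recurs and successive decisions interact. Heavy recent travel may be a reason to buy, or it may already have been discounted by a card that has just run out.

Fleischer [2] showed that the optimal deterministic competitive ratio is $2-\beta$. His algorithm SUM adds up the recent tickets that it paid in full. It therefore depends on its previous purchase date, which can depend on arbitrarily old demand. The learning-augmented algorithm PFSUM of Zhao et al. [6] instead adds up the list prices of all recent tickets, discounted or not. Han et al. [3] refine PFSUM by letting a prediction select one of two thresholds for the past price. Rules of this kind can be evaluated from a short demand log, and old records cannot affect their recommendations. However, when its two thresholds coincide, the algorithm of [3] is guaranteed only $(3-\beta)/(1+\beta)$, even under perfect predictions. Is such a loss unavoidable for a rule that reads only recent demand? If so, how much more history removes it?

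The closest work is the study of time-local algorithms by Pacut et al. [5], whose outputs depend on a bounded number of recent inputs and possibly on a clock. Their general conversion of online algorithms into clocked time-local ones loses a factor $1+\varepsilon$. It also requires that only finitely many inputs have optimal cost below any given bound, which fails here. We know of no earlier bounds on the history needed for the Bahncard problem.

In this paper, we answer both questions for deterministic algorithms. With one period of history, a single threshold is optimal. The ratio is $\varphi^2\approx2.618$ at $\beta=0$ and $\varphi\approx1.618$ at $\beta=1/2$, where $\varphi$ is the golden ratio. With more history and a clock, the loss decreases exponentially. It vanishes after finitely many periods exactly when $\beta>0$, and four periods suffice for $\beta\ge1/2$, even without a clock.

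## 2. MAIN RESULT

**Problem Formulation.** An input is a finite sequence of requests at distinct times $t>0$, with prices $p_t>0$. A card bought at time $t$ costs $C$ and *covers* $[t,t+T)$. A covered request costs $\beta p_t$, where $0\le\beta<1$. We scale time and money so that $T=1$ and the break-even price $C/(1-\beta)$ is $1$. We write $p(a,b]$ for the total price in $(a,b]$, and $P$ for the total price of the input. Sums over empty intervals are zero.

A schedule with $N$ cards and uncovered requests of total price $U$ costs $(1-\beta)(N+U)+\beta P$. Let $\mathrm{OPT}_0$ be the minimum of $N+U$. Write a ratio $R\ge1$ as $R=1+(1-\beta)q$, and put $\kappa=\beta q$, so that $R+\kappa=1+q$. An algorithm is $R$-competitive if it never costs more than $R$ times the optimum. Equivalently, on every input,

$$N+U\le R\cdot\mathrm{OPT}_0+\kappa P. \tag{1}$$

For a target $R=2-\beta+\varepsilon$ with $\varepsilon\ge0$, put $\mu=\beta+\varepsilon$. Then $q-1\ge\varepsilon$ and $\kappa\ge\beta$.

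**Look-Back Model.** As in [6], an algorithm considers buying only when a request arrives and it holds no valid card. It has *look-back* $L\in\{1,2,\dots\}$ if its decision at time $t$ is a deterministic function of $t$ and of the times and prices of the requests in $(t-L,t]$. It is *clock-free* if this function is invariant under shifts of time. This adapts the clocked and regular models of [5].

Our lower bounds allow a clock. They also bound the robustness of algorithms that receive predictions in addition, because the adversary can supply a constant prediction.

**Algorithm Design.** The first algorithm, THRESHOLD$(\theta)$, buys when $p(t-1,t]\ge\theta$. The other two use *meters*. The meter $Z=Z_s$ started at time $s$ is the right-continuous step function that vanishes on $(-\infty,s]$ and changes only at requests $t>s$, where

$$Z(t)=\min\{Z(t^-)+p_t,\; Z(t-1)+1\}. \tag{2}$$

Write $z_t$ for its jump at $t$, and $z(a,b]$ for the sum of its jumps in $(a,b]$. By induction, $0\le z_t\le p_t$ and $z(t-1,t]\le1$. So no card covers jumps totalling more than $1$, and $Z\le\mathrm{OPT}_0$. A request $t$ is *tight* if $z(t-1,t]=1$. Otherwise $z_t=p_t$.

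The jumps form a greedy dual solution. Buying at tight requests is a known idea from the parking permit problem, where one follows the optimum of the prefix [4] or buys when a dual constraint becomes tight [1]. Our difficulty is that the true meter $Z_0$ depends on the whole past.

The algorithm RESTART$(L)$ tries all sufficiently old starting times. It buys at $t$ if $t$ is tight for $Z_s$ for some $s\in[t-L,t-L+1]$.

The algorithm REINVEST follows one meter at a time and periodically replaces it by a younger one. It pays for replacements by buying early. This resembles the lowered threshold of [3], but the reduction is backed by past savings instead of a prediction. For $0<\mu\le1$, set

$$J=\log_2(1/\mu),\qquad k=5+\lceil\sqrt J\,\rceil,\qquad M=64+\lceil J/(k-4)\rceil,\qquad b_n=2kn .$$

*Block* $n$ is $(b_n,b_{n+1}]$. *Epoch* $e\ge0$ consists of blocks $64e,\dots,64e+63$, and its *active* meter is $Z^e=Z_{b_{64e-M}}$. The *age* of $Z^e$ at time $b_n$ is $j=n-64e+M$.

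The *discrepancy* of two meters at time $t$ is the maximum minus the minimum of their difference on $[t-1,t]$. It is at most $1$ and satisfies the triangle inequality. For $e\ge1$, let $\Delta_e(n)$ be the discrepancy of $Z^e$ and $Z^{e-1}$ at $b_n$. Define

$$a_0=0,\qquad a_j=\min\{\tfrac1{16},\ \tfrac\mu4\,2^{(k-4)(j-1)}\}\quad(j\ge1).$$

The *budget* $Q_n$ of block $n$ is the maximum of $a_j\Delta_e(n)$ over all $e\ge1$ whose age $j$ at $b_n$ satisfies $0\le j<M$.

Consider a block $(b,b']$ with active meter $Z$ and budget $Q$. For a tight request $x$ in the block, let $\pi(x)$ be the last tight request in $(b,x-1]$. Define

$$g(x)=\begin{cases}Q,& x\le b+2,\\ \min\{2g(\pi(x)),\ z(x-1,\pi(x)+1]\},& x>b+2\text{ and }\pi(x)\text{ exists},\\ 0,&\text{otherwise.}\end{cases}$$

When it has no card, REINVEST buys at every tight request. It also buys *early* at a non-tight request $t\in(b+1,b'-2]$ if some tight $x\in(b,t)$ satisfies

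$$z(x,t]+g(x)\ge1\quad\text{and}\quad\big(x\ge t-1\ \text{ or }\ z(t-1,t]+z(t-1,x+1]\ge1\big). \tag{3}$$

No meter used in an epoch starts before the active one. Hence the look-back is $2k(M+64)=2J+O(1+\sqrt J)$.

**Theoretical Bound.** We first settle the case of one period.

**Theorem 1.** *The optimal competitive ratio with look-back $1$ is*

$$\rho(\beta)=\begin{cases}\frac32-\beta+\sqrt{\frac14+(1-\beta)^2},&0\le\beta\le\frac13,\\[2pt] \frac12+\sqrt{\frac1\beta-\frac34},&\frac13\le\beta<1.\end{cases}$$

*It exceeds $2-\beta$ and is attained by THRESHOLD$(\theta)$ for a suitable $\theta$.*

Our main result determines the required history up to a lower-order term.

**Theorem 2.** *Let $\varepsilon\ge0$ and $0<\mu=\beta+\varepsilon\le1$. The least look-back $L^*$ of a $(2-\beta+\varepsilon)$-competitive algorithm, with a clock allowed, satisfies*

$$2\log_2\tfrac1\mu-14\ \le\ L^*\ \le\ 2\log_2\tfrac1\mu+O\Big(1+\sqrt{\log_2\tfrac1\mu}\Big).$$

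*The implied constant is absolute. For $\beta=0$, no algorithm with finite look-back is $2$-competitive.*

The implied constant is large. For moderate $\mu$, the following bound is better and needs no clock. Whether logarithmic look-back suffices without a clock remains open.

**Theorem 3.** *For $\varepsilon\ge0$ and $\mu=\beta+\varepsilon>0$, the clock-free algorithm RESTART$(2\lceil1/\mu\rceil)$ is $(2-\beta+\varepsilon)$-competitive.*

We first prove Theorem 1 and the lower bound of Theorem 2. The remaining upper bounds share one principle: two meters can disagree for a long time only on inputs that let the algorithm save enough to pay for the disagreement.

**One Period.** We analyze rules with two thresholds.

**Lemma 1.** *Let $0<\theta\le\theta'$. Suppose an algorithm never buys when $p(t-1,t]<\theta$ and, if it has no card, always buys when $p(t-1,t]>\theta'$. It is $R$-competitive if, for both $m\in\{\theta,\theta'\}$,*

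$$q\theta\ge1,\qquad m+1\le R+\kappa m,\qquad m+2\le R+\kappa(m+\theta). \tag{4}$$

*Proof.* Charge each uncovered request its price. Spread the unit charge for a purchase at $t$ over the requests in $(t-1,t]$, in proportion to their prices. These windows are disjoint. Fix an optimal schedule with disjoint cards. A request outside its cards is charged at most $(1+1/\theta)p_t\le(R+\kappa)p_t$.

Let $I$ be the interval of an optimal card. The algorithm buys at most once in $I$, and the window of at most one later purchase meets $I$. Let $m_1$ be the price in $I$ up to and including the purchase in $I$, and let $m_2$ be the rest. If there is no such purchase, let $m_1$ be the whole price in $I$ and $m_2=0$. The uncovered price in $I$ is at most $\theta'$, as its last uncovered request shows. So the charge to $I$, minus $\kappa(m_1+m_2)$, is at most

$$\min\{m_1,\theta'\}+\min\{m_1/\theta,1\}+\min\{m_2/\theta,1\}-\kappa(m_1+m_2).$$

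This is maximized at some $m_1\in\{0,\theta,\theta'\}$ and $m_2\in\{0,\theta\}$, where it is at most $R$ by (4). Summing gives (1). ∎

*Proof of Theorem 1.* For $\theta=\theta'$, condition (4) reads

$$q\ge f(\theta):=\max\Big\{\frac1\theta,\ \frac{\theta}{1-\beta+\beta\theta},\ \frac{1+\theta}{1-\beta+2\beta\theta}\Big\}.$$

The first term decreases and the second increases. Both equal $1$ at $\theta=1$, where the third exceeds $1$.

- For $\beta\le1/3$, the third term is nondecreasing. So $f$ is minimized where it meets the first, at $\theta^2+(1-2\beta)\theta=1-\beta$. This gives $R=2-2\beta+\theta$.
- For $\beta\ge1/3$, the third term is nonincreasing. So $f$ is minimized where it meets the second, at $\beta\theta(\theta-1)=1-\beta$. This gives $R=\theta$.

In both cases $R=\rho(\beta)$. Also $\min f>1$, so $\rho(\beta)>2-\beta$.

Conversely, take any $R$-competitive algorithm with look-back $1$. If $\kappa\ge1$, then $q\ge1/\beta=\lim_{\theta\to\infty}f(\theta)$ and we are done. So assume $\kappa<1$, and fix $0<h<1/(1+q)$.

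Place $n=\lfloor R/((1-\kappa)h)\rfloor+1$ requests of price $h$ in an open interval shorter than $1/2$. On this input alone, the algorithm must buy, since otherwise (1) gives $nh\le R+\kappa nh$. Call the requests up to and including the purchase a *burst*. By (1) and the choice of $h$, a burst has at least two requests.

Construct a burst $B_0$ at a late time. If the last two requests of $B_j$ are at $\tau'<\tau$, construct $B_{j+1}$ in $(\tau'-1,\tau-1)$. The total prices of $B_0,\dots,B_n$ take at most $n$ values. So some $B_{j+1}$ has a total price $\theta$ at least that of $B_j$.

Present $B_{j+1}$ followed by $B_j$. The algorithm buys at the end of $B_{j+1}$, and this card expires between $\tau'$ and $\tau$. At time $\tau$ it sees exactly $B_j$, so it buys again. A single card can cover everything except the last request. Applying (1) to this input and to $B_{j+1}$ alone gives

$$\theta+2-h\le R(1+h)+2\kappa\theta,\qquad \theta+1-h\le R\min\{\theta,1\}+\kappa\theta .$$

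Let $h\to0$ along a sequence on which the bounded values $\theta$ converge. The limit satisfies $q\ge f(\theta)$. ∎

*Remark.* Read the past price in [3] as in [6], with discounted trips included. Lemma 1 with thresholds $\lambda\le1$ and $1/\lambda$ then bounds the robustness of that algorithm. As $\beta\to0$, it gives $2+1/\lambda$, whereas the bound in [3] tends to $4+1/\lambda$.

**A Logarithmic Lower Bound.** We construct two histories that look alike but force purchases in alternate periods.

*Proof of the lower bound in Theorem 2.* Suppose an algorithm with look-back $L$ has ratio $R=2-\beta+\varepsilon$ and $2^{L/2}\mu<1/120$. We derive a contradiction, which also covers $\mu=0$. Under this assumption, $q-1+\kappa\le2\mu<1/10$. We use requests of a small price $h$, with $1/(4h)$ an integer.

If an input prefix can be covered by $i$ cards, its *surplus* $\psi=Ri+\kappa P-N-U$ is nonnegative by (1). Suppose that $\psi\le1/10$, that the algorithm has no card, and that more requests arrive within an interval shorter than $1$.

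(a) Suppose it first buys after paying $u$ for these requests. End the input there. Then (1) gives $\psi+(1+q)(u+h)-u-1\ge0$. Hence $u\ge(1-\psi-3h)/q>3/4$.

(b) Suppose it has paid $u$ without buying. Immediately append a request of price $1$, which raises $N+U$ by $1$ either way. One more card covers the new requests, so $\psi+R+\kappa(u+1)-u-1\ge0$. Hence $u\le(\psi+q)/(1-\kappa)\le4/3$.

Let $\omega=1/(10L+10)$, and let $S_i$ be the closed interval of length $\omega$ starting at $1+i(1-2\omega)$. A card bought in $S_i$ covers $S_{i+1}$ and expires before $S_{i+2}$. One input places total price $2$ in each of $S_0,\dots,S_L$. The other is identical except that it omits $S_0$. In each input, group the slots into consecutive pairs from its start.

While the surplus is at most $1/10$, (b) forces a purchase in the first slot of each pair. By (a), the surplus after $i$ pairs satisfies

$$\psi_{i+1}\le\psi_i+R+4\kappa-1-\frac{1-\psi_i-3h}{q}\le2\psi_i+6\mu+3h .$$

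Since $\psi_0=0$, for small $h$ we have $\psi_i\le2^i(6\mu+3h)<1/10$ for all $i\le L/2+1$.

One input has an odd number of slots, and on it the algorithm buys at some $\tau\in S_L$. To both inputs, append total price $3/4$ in $S_{L+1}$ and then total price $3/4$ in $(\tau+1,\tau+1+\omega)$. At these times $S_0$ is outside the window.

In the odd input, the first addition completes the last pair, and the surplus bound still holds. The card then expires, and by (a) the algorithm does not buy during the second addition.

In the even input, the algorithm has no card at the first addition, and by (a) it does not buy there. During the second addition it sees the same windows as in the odd input, so again it does not buy. It has paid $3/2$, contradicting (b). ∎

**Comparing Meters.** Let $Z,Z'$ be meters started at or before time $b$, and let $D=Z'-Z$. By (2), every request $t>b$ satisfies

$$D(t)\le D(t-1)\ \text{ if $t$ is tight for }Z,\qquad D(t)\le D(t^-)\ \text{ otherwise.} \tag{5}$$

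Part (a) below is the standard nonexpansiveness of min-plus recursions.

**Lemma 2.** *(a) For $t\ge b$, the maximum of $D$ on $[t-1,t]$ is nonincreasing in $t$, and the minimum is nondecreasing.*

*(b) Let $b'\ge b$, and let $y_1,v\in[b'-1,b']$ satisfy $D(y_1)-D(v)=d>0$. While $y_i\ge b+1$, let $x_i$ be the last request at or before $y_i$ that is tight for $Z$, and put $y_{i+1}=x_i-1$. Then $x_i$ exists, $x_i>y_i-1$, and $p(x_i-1,x_i]\ge1+d$. Whenever $x_{i+1}$ is defined, $z(x_i-1,x_{i+1}+1]\ge d$.*

*Proof.* The claim about the maximum follows from (5) by induction over requests. Exchanging the meters gives the claim about the minimum.

Call a time *high* if $D\ge D(y_1)$ there, and *low* if $D\le D(v)$. By (a), every interval $[t-1,t]$ with $b\le t\le b'$ contains a low time.

Suppose $y_i\ge b+1$ is high. If $(y_i-1,y_i]$ had no tight request, (5) would make all of $[y_i-1,y_i]$ high, which is impossible. So $x_i>y_i-1$. By (5), all of $[x_i,y_i]$ is high, and so is $y_{i+1}$.

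Take a low time $v'\in[x_i-1,x_i]$. On $(v',x_i]$, the meter $Z'$ rises by at least $d$ more than $Z$. Jumps are bounded by prices, so $p(x_i-1,x_i]\ge z(x_i-1,x_i]+d=1+d$.

Finally, take a low time $v''\in[x_{i+1},x_{i+1}+1]$. It lies after the high interval $[x_{i+1},x_i-1]$. Thus $D$ falls by at least $d$ on $(x_i-1,v'']$, and $Z$ rises by at least $d$ there. ∎

**Accounting.** Suppose an algorithm has an active meter at each time and covers every request that is tight for it. Let $A(t)$ be the sum of the active jumps up to $t$. Regard $N,U,P$ also as running totals, and define

$$\sigma=2A-N-U,\qquad E=(q-1)A+\kappa(P-A).$$

Then $\sigma+E=RA+\kappa P-N-U$. The function $E$ is nondecreasing. If $Z$ is active, each interval $(x_i-1,x_i]$ in Lemma 2 adds at least $(q-1)+\kappa d\ge\mu d$ to $E$.

An uncovered request has $z_t=p_t$, so it raises $\sigma$ by $z_t$. A covered request raises $\sigma$ by $2z_t$, and a purchase lowers it by $1$.

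Let $x$ be tight, with a single meter active on $(x-1,x]$, and let $u(x)$ be the uncovered price there. This interval contains at most one purchase, so

$$\sigma(x)\ge\sigma(x-1)+1-u(x)\ge\sigma(x-1). \tag{6}$$

If there is a purchase in $(w,x-1]$, its card covers $(x-1,w+1]$. In that case,

$$\sigma(x)\ge\sigma(x-1)+z(x-1,w+1]. \tag{7}$$

**Analysis of RESTART.**

*Proof of Theorem 3.* Let $n=\lceil1/\mu\rceil$ and $L=2n$. Take $Z=Z_0$ as the active meter throughout.

We first show that every request $t$ that is tight for $Z$ is covered. This is immediate if $t-L\le0$. Otherwise, walk backward from $t-1$, moving continuously until a tight request $x$ is reached, jumping to $x-1$, and repeating. The walk visits some $s\in[t-L,t-L+1]$. For $D=Z_s-Z$, (5) gives

$$D(t)\le D(t-1)\le D(s)=-Z(s).$$

But $D\ge-Z(s)$ on $[s-1,s]$, and hence at all later times by Lemma 2(a). So $D(t)=D(t-1)$, and $t$ is tight for $Z_s$, as required.

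Since $A=Z\le\mathrm{OPT}_0$, it remains to prove $\sigma+E\ge0$ at all times. Only purchases lower this quantity. Consider a purchase at $t$, and assume the claim before $t$. Put $d=1-z(t-1,t]$. If $d=0$, then (6) proves the claim.

Otherwise, let $Z_s$ be a meter that caused the purchase. Then $s>0$, and $D=Z_s-Z$ satisfies $D(t)-D(t-1)=d$. Apply Lemma 2(b) with $b=s$, $y_1=b'=t$ and $v=t-1$. Since $y_i\ge t-2(i-1)\ge s+1$ for $i\le n$, we obtain $x_1,\dots,x_n$.

The request $x_1\in(t-1,t)$ is covered by a card bought in $(x_1-1,t-1]$, and this card covers all of $(t-1,x_1]$. Put $\alpha=z(x_1-1,t-1]$, and let $u\le\alpha$ be the uncovered price in that interval. Then $z(x_1,t]=\alpha-d\ge0$. There are exactly two purchases in $(x_1-1,t]$, so

$$\sigma(t)\ge\sigma(x_1-1)+(\alpha-u)-d. \tag{8}$$

Consider the gaps $(x_{i+1},x_i-1]$ for $1\le i<n$.

- *No gap contains a purchase.* By (6), $\sigma(x_1-1)\ge\sigma(x_n-1)$. Also $E(t)\ge E(x_n-1)+n\mu d$. Since $n\mu\ge1$, (8) gives $(\sigma+E)(t)\ge(\sigma+E)(x_n-1)$.
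- *Gap $1$ contains a purchase.* Its card covers $(x_1-1,\min\{x_2+1,t-1\}]$. The jumps there total at least $d$, by Lemma 2(b) and $\alpha\ge d$. So $\alpha-u\ge d$, and $\sigma(t)\ge\sigma(x_1-1)$.
- *The least index of a gap with a purchase is $i>1$.* By (6), (7) and Lemma 2(b), $\sigma(x_1-1)\ge\sigma(x_i)\ge\sigma(x_i-1)+d$. So $\sigma(t)\ge\sigma(x_i-1)$.

In each case $(\sigma+E)(t)\ge0$. ∎

**Analysis of REINVEST.** In a block with active meter $Z$, let $\ell(t)$ be the last purchase time at or before $t$, or $-\infty$ if there is none. Define the *reserve*

$$H(t)=\sigma(t)-z\big(\max\{t-1,\ell(t)\},\,t\big],$$

where the last term uses the jumps of $Z$, even before the block. The reserve has three properties.

(H1) $H\le\sigma$, with equality at a purchase.

(H2) On an interval without purchases, $H$ does not decrease. If the interval is covered, $H$ rises by at least the sum of its jumps.

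(H3) A purchase at a tight request $t$ does not decrease $H$.

The first two follow from the increments of $\sigma$. For the third, note that $H(t^-)\le\sigma(t^-)-(1-z_t)$ and $H(t)=\sigma(t^-)+2z_t-1$.

**Lemma 3.** *Let $(b,b']$ be a block with budget $Q$. Let $d$ be the discrepancy at $b'$ between its active meter and any meter started at or before $b$. Then*

$$(H+E)(b')\ge(H+E)(b)-Q+\mu d+\tfrac14\min\{d,\,2^{k-1}Q\}.$$

*Proof.* Put $F=H(b)-Q$. We prove two claims by induction over time:

(I) $H\ge F$ throughout the block.

(II) $\sigma(x)\ge F+g(x)$ for every tight $x\in(b,b'-2]$.

For (I), only an early purchase needs checking. Suppose it occurs at $t$, with $x$ satisfying (3). If there is no purchase in $(x,t)$, then

$$H(t)=\sigma(t)\ge F+g(x)+z(x,t]-1\ge F.$$

Otherwise, the previous purchase $t_1$ lies in $(x,t-1]$, and its card covers $(t-1,x+1]$. As $x<t-1$, (3) gives

$$H(t)=\sigma(t)\ge\sigma(t_1)+z(t-1,t]+z(t-1,x+1]-1\ge F.$$

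For (II), there are no early purchases in $(b,b+1]$, so $\sigma\ge H\ge F+Q$ there. Together with (6), this handles $x\le b+2$. If $x>b+2$ and $\pi(x)$ does not exist, (I) suffices. Otherwise, put $w=\pi(x)$ and $m=z(x-1,w+1]\le1$.

If $(w,x-1]$ contains a purchase, then (7) gives $\sigma(x)\ge F+m$. If $u(x)=0$, then (6) gives the same bound. In the remaining case, $\sigma(x-1)\ge\sigma(w)\ge F+g(w)$. Let $t$ be the last uncovered request in $(x-1,x]$. Condition (3) failed for $w$ at $t$, in one of two ways.

- If $z(w,t]<1-g(w)$, then $u(x)<1-g(w)$. By (6), $\sigma(x)\ge F+2g(w)$.
- If $z(t-1,t]+z(t-1,w+1]<1$, then $u(x)+m<1$. By (6), $\sigma(x)\ge F+m$.

This proves (II). If $d=0$, the lemma follows from (I).

For $d>0$, apply Lemma 2(b), with $y_1$ and $v$ attaining the discrepancy. Then $x_1>b'-2$, and $E$ gains at least $\mu d$ in the block. Follow the sequence until its first member at or before $b+2$, where $g=Q$. Until then,

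$$x_{i+1}=\pi(x_i),\qquad x_i-x_{i+1}<2,\qquad g(x_i)\ge\min\{2g(x_{i+1}),d\}.$$

Let $x$ be the earliest member after $b'-2$. At least $k-1$ steps separate it from the final member. Hence $g(x)\ge\min\{d,2^{k-1}Q\}$.

Claim (II) applies to $w=\pi(x)$. If $(w,x-1]$ contains a purchase, (7) gives $\sigma(x)\ge F+g(x)$. Otherwise, (6) gives $\sigma(x)\ge F+g(w)$. In both cases $\sigma(x)\ge F+g(x)/2$.

Since $x$ is covered, (H2) and (I) give $\sigma(x)-H(x)=z(\ell(x),x]\le H(x)-F$. Therefore $H(x)\ge F+g(x)/4$. There are no early purchases after $x$ in the block, so $H(b')\ge H(x)$. ∎

*Proof of the upper bound in Theorem 2.* Let $G_n$ be $Q_n$ plus the change in $H+E$ during block $n$. By Lemma 3, $G_n\ge0$.

Suppose $Z^e$, with $e\ge1$, has age $0\le j<M$ at $b_n$, and put $\Delta=\Delta_e(n+1)$. By Lemma 2(a), $Q_n\ge a_j\Delta$. One of $Z^{e-1},Z^e$ has discrepancy at least $\Delta/2$ from the active meter at $b_{n+1}$. So Lemma 3 gives

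$$G_n\ge\big(\tfrac\mu2+\min\{\tfrac18,\,2^{k-3}a_j\}\big)\Delta\ \ge\ 2a_{j+1}\Delta. \tag{9}$$

In particular, $Q_{n+1}\le G_n/2$. Half of each gain thus funds the next budget. We show that the other half pays for replacing meters.

Let $\delta_e=\Delta_e(64e)$ be the discrepancy when $Z^e$ becomes active. In each of the $64$ preceding blocks, its age satisfies $j\ge M-64$, so $a_{j+1}=1/16$. By (9) and Lemma 2(a), the values $G_n/2$ of these blocks sum to at least $4\delta_e$.

The replacement leaves $\sigma$ and $E$ unchanged, and changes $H$ by at most $\delta_e$. Initially $H=E=Q_0=0$. At the end of an epoch after the last request, we therefore have

$$RA+\kappa P-N-U\ \ge\ H+E\ \ge\ \sum_n\frac{G_n}2-\sum_e\delta_e\ \ge\ 3\sum_e\delta_e. \tag{10}$$

It remains to compare $A$ with the optimum. Let $c_e$ be the minimum of $Z^0-Z^e$ on $[b_{64e}-1,b_{64e}]$, so that $c_0=0$. By Lemma 2(a), $Z^e+c_e\le Z^0\le\mathrm{OPT}_0$ throughout epoch $e$, and

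$$c_e\ge c_{e-1}+(Z^{e-1}-Z^e)(b_{64e})-\delta_e .$$

Thus the lower bound $Z^e+c_e$ has the same jumps as $A$ within epochs, and loses at most $\delta_e$ at each replacement. Hence $A\le\mathrm{OPT}_0+\sum_e\delta_e$. Since $R\le3$, substituting this into (10) gives (1). ∎

## 3. REFERENCES

[1] C. Coester and A. Turoczy. Primal-dual online algorithms for the parking permit problem. arXiv:2607.08262, 2026.

[2] R. Fleischer. On the Bahncard problem. *Theoretical Computer Science*, 268(1):161–174, 2001.

[3] Z. Han, B. Sun, X. Wang, M. Hajiesmaili, and J. C. S. Lui. Confidence-aware learning-augmented algorithms for the Bahncard problem. In *Learning-Augmented Algorithms: Theory and Applications (LATA)*, 2026.

[4] A. Meyerson. The parking permit problem. In *IEEE Symposium on Foundations of Computer Science (FOCS)*, 2005.

[5] M. Pacut, M. Parham, J. Rybicki, S. Schmid, J. Suomela, and A. Tereshchenko. Temporal locality in online algorithms. arXiv:2102.09413, 2021.

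[6] H. Zhao, X. Tang, P. Chen, and S. Deng. Learning-augmented algorithms for the Bahncard problem. *Advances in Neural Information Processing Systems*, 37:113234–113281, 2024.
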